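# MINIMAX EVALUATION OF FIT IN HELLINGER DISCRIMINATION WITH A POOLED DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lack of fit of a model for count data can be measured by the Hellinger discrimination between the true distribution and the model. We determine the minimax risk of estimating this quantity, over all true distributions, up to constant factors and at every sample size. The only assumption is a bound on the increments of the root probabilities of the model. It holds for every family of mixed Poisson laws and every family of nonincreasing laws. We then construct one conjugate prior, depending neither on the model nor on the sample size, whose posterior attains the minimax rate for all such models simultaneously. We also determine the rate of the best Dirichlet process, which can be slower. For the geometric laws of mean at most $T$, the new posterior is uniformly consistent when $n\gg T/\log T$, whereas every Dirichlet process needs $n\gg T$.

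*Key words and phrases.* Lack of fit, Hellinger discrimination, Dirichlet process, random partition, posterior contraction, minimax rate.

## 1. Introduction

Carota, Parmigiani and Polson [4] proposed to criticize a model by embedding it in a larger one and computing a divergence. Viele [17] developed this idea into the posterior distribution of the Kullback–Leibler distance from the truth to the model, and proved consistency for discrete data under a Dirichlet process prior. Ngom and Emilion [13] studied the consistency of the same method for the Hellinger discrimination. Consistency leaves two questions open. How accurately can the lack of fit of a given model be known from $n$ observations? Does a posterior distribution reach that accuracy?

There is reason to doubt that the Dirichlet process does. On $k$ symbols, the entropy and related functionals can be estimated from about $k/\log k$ observations, too few to learn the distribution [16, 9, 18]. Han, Jiao and Weissman [6] found the rate $\sqrt{k/(n\log n)}+n^{-1/2}$ for the Hellinger discrimination between two unknown distributions, when $n\gtrsim k/\log k$ and $\log k\gtrsim\log n$. Rates that depend on a single known reference distribution were obtained for the $L_1$ distance in [8], under growth conditions. The logarithmic gain is also achieved by profile likelihood [1] and by a localized nonparametric maximum likelihood estimator [11]. Symmetric Dirichlet priors miss it for the entropy [10]. Mixtures of Dirichlet priors have been proposed for the entropy [12] and for divergences, including Hellinger's [2], but we know of no proof that they attain it.

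We answer both questions for *regular* models (Definition 2.1), a class that contains all families of mixed Poisson laws and all families of nonincreasing laws. The model may be a single law, a parametric family or a nonparametric class. The minimax risk is of the order of

$$r_n(\mathcal D)=\sup\Big\{\sum_i\sqrt{d_iq_i}\ :\ D\in\mathcal D,\ \ \sum_i q_i\le1,\ \ 0\le q_i\le \frac1{nL_i}\Big\},\qquad L_i=1+\lfloor\log_2 i\rfloor . \tag{1}$$

One explicit prior has a posterior that attains this rate for all regular models at once. The rate of the best Dirichlet process is (1) with $L_i$ replaced by $1$. The formula for composite models is new, as far as we know, even for non-Bayesian estimators.

Three earlier ideas enter the proofs. We combine the testing argument of Schwartz [15] with the observation behind profile likelihood [1], that only the unlabelled counts need to be explained. Our test uses the smoothing of Orlitsky, Suresh and Wu [14]. The lower bound uses moment matching as in [9, 18]. The main new step is Proposition 4.7, which controls the posterior on a block of cells, however large or small the true probabilities are.

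Section 2 fixes the notation and the class of models. Section 3 defines the prior and computes its posterior. Section 4 states and proves the theorems. Section 5 treats computation and examples, and Section 6 discusses the scope of the results.

## 2. Method

The sample space is $\mathbb N=\{1,2,\dots\}$, and a count $x$ is given the label $x+1$. We observe $X_1,\dots,X_n$, i.i.d. from $P_0$. Let $N_i$ be the number of observations equal to $i$, and $\mu_i=np_{0,i}$. Operations on sequences are coordinatewise, $x_S=\sum_{i\in S}x_i$, and $e_m$ is the $m$-th unit vector. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter.

A model is a nonempty set $\mathcal D$ of distributions on $\mathbb N$. Put

$$H(P,D)=\sum_i(\sqrt{p_i}-\sqrt{d_i})^2,\qquad \|x\|_{\mathcal D}=\sup_{D\in\mathcal D}\sum_i\sqrt{d_i}\,|x_i| .$$

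The seminorm $\|\cdot\|_{\mathcal D}$ is monotone in each $|x_i|$ and is at most $\|\cdot\|_2$. The lack of fit is

$$h_{\mathcal D}(P)=\inf_{D\in\mathcal D}H(P,D)=2-2\|\sqrt p\|_{\mathcal D}.$$

We compare the minimax risk with the risk of the whole posterior under a prior $\Pi$:

$$R_n^*(\mathcal D)=\inf_{\hat h}\sup_{P_0}E_{P_0}|\hat h-h_{\mathcal D}(P_0)|,$$

$$R_n(\Pi,\mathcal D)=\sup_{P_0}E_{P_0}\int|h_{\mathcal D}(P)-h_{\mathcal D}(P_0)|\,\Pi(dP\mid X_1,\dots,X_n).$$

Taking the posterior mean shows that $R_n^*(\mathcal D)\le R_n(\Pi,\mathcal D)$. Define the norms

$$[x]=\max\Big\{\|x\|_2,\ \sup_i\sqrt{nL_i}\,|x_i|\Big\},\qquad [x]^\circ=\max\Big\{\|x\|_2,\ \sup_i\sqrt n\,|x_i|\Big\}.$$

Then (1) reads $r_n(\mathcal D)=\sup_{[x]\le1}\|x\|_{\mathcal D}$. We also put $r_n^\circ(\mathcal D)=\sup_{[x]^\circ\le1}\|x\|_{\mathcal D}\ge r_n(\mathcal D)$.

**Definition 2.1.** Let $K\ge1$. The model $\mathcal D$ is *$K$-regular* if every $D\in\mathcal D$ satisfies

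$$\sum_i\Big(i^{1/5}\big|\sqrt{d_{i+1}}-\sqrt{d_i}\big|-K\sqrt{d_i}\Big)_+\le K .$$

Nothing is assumed about $P_0$, about a parametrization, or about the uniqueness of a closest point of the model.

**Proposition 2.2.** *For an absolute constant $K$, the set of all nonincreasing laws and all mixed Poisson laws is $K$-regular.*

*Proof.* Write $s=\sqrt d$. If $d$ is nonincreasing, then $s_i\le i^{-1/2}$. The increments of $s$ over $2^j\le i<2^{j+1}$ add up to at most $2^{-j/2}$, and $\sum_j2^{(j+1)/5}2^{-j/2}<\infty$.

For a Poisson law of mean $\theta$ we have $d_{i+1}=(\theta/i)d_i$. If $|\theta-i|>i^{3/4}$, both $d_i$ and $d_{i+1}$ are at most $Ce^{-c\sqrt i}$, by (2) below. Integrating over $\theta$ gives $|d_{i+1}-d_i|\le i^{-1/4}d_i+Ce^{-c\sqrt i}$ for every mixture. Hence $|s_{i+1}-s_i|\le i^{-1/4}s_i+Ce^{-c\sqrt i}$. □

This covers the Poisson, geometric, negative binomial, zero-inflated Poisson, logarithmic and Zipf families. Any single law with finite or full support becomes nonincreasing after relabelling.

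We use three standard facts. First, let $Y$ be Poisson, binomial or Gamma. (All Gamma laws have unit scale.) Chernoff's bound and the inequality $u-1-\log u\ge(\sqrt u-1)^2$ give

$$\Pr\big(|\sqrt Y-\sqrt{EY}|>t\big)\le2e^{-t^2}. \tag{2}$$

Second, by log-convexity of $\Gamma$,

$$\sqrt{\beta-1/2}\le\frac{\Gamma(\beta+1/2)}{\Gamma(\beta)}=E\sqrt{\mathrm{Gamma}(\beta)}\le\sqrt\beta\qquad(\beta\ge1/2). \tag{3}$$

Third, the multinomial law is a product of Poisson laws conditioned on the total. So for finite $S$, the density of $(N_i)_{i\in S}$ with respect to $\bigotimes_{i\in S}\mathrm{Poi}(\mu_i)$ is at most

$$\frac{\max_k\Pr(\mathrm{Poi}(n-\mu_S)=k)}{\Pr(\mathrm{Poi}(n)=n)}\le C\sqrt{\frac n{1+n-\mu_S}}\le C\sqrt{1+\mu_S}. \tag{4}$$

If $S$ is a set of $b$ cells from which the most probable one has been removed, then $n-\mu_S\ge n/b$. In that case the bound is at most $C\sqrt b$.

## 3. Pooled Dirichlet processes

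For $j\ge0$, cut $[2^j,2^{j+1})$ into consecutive *blocks* of length $b=2^{\lfloor j/6\rfloor}$. To these blocks attach the numbers $a=4^{-j}$ and $A=b^3$. Write $b_i$ for the length of the block containing $i$. Then

$$i^{1/6}/2<b_i\le i^{1/6},\qquad (2b)^{-12}\le a\le1/b .$$

Let $\alpha$ give mass $4^{-j}$ to each point of $[2^j,2^{j+1})$, so that $\alpha(\mathbb N)=2$. The *pooled Dirichlet process* $\Pi^*$ is the law of the distribution $P$ obtained from the following independent steps.

1. Draw $P'$ from the Dirichlet process [5] with parameter $\alpha$.
2. Partition each block into *groups* by the Chinese restaurant process. A partition $\pi$ has probability $\prod_{G\in\pi}(|G|-1)!/b!$.
3. For each group $G$, draw $(u_i)_{i\in G}\sim\mathrm{Dir}(A,\dots,A)$ and set $p_i=P'(G)\,u_i$.

Thus the cells of a group pool their mass and share it almost equally. Groups need not be intervals. This is a product partition model in the sense of Hartigan [7].

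Write $(x)_k=x(x+1)\cdots(x+k-1)$ and

$$\kappa(G)=(|G|-1)!\ \frac{(a|G|)_{N_G}}{(A|G|)_{N_G}} .$$

**Proposition 3.1.** *A draw from the posterior is obtained as follows. Independently in each block, draw $\pi$ with probability proportional to $\prod_{G\in\pi}\kappa(G)$. For each group, draw independently $\lambda_G\sim\mathrm{Gamma}(a|G|+N_G)$ and $(u_i)_{i\in G}\sim\mathrm{Dir}((A+N_i)_{i\in G})$. Put $\lambda_i=\lambda_Gu_i$ and $p_i=\lambda_i/\Lambda$, where $\Lambda=\sum_i\lambda_i\sim\mathrm{Gamma}(n+2)$.*

*Proof.* The likelihood is $\prod_GP'(G)^{N_G}\prod_iu_i^{N_i}$. Given the partitions, Dirichlet conjugacy gives the stated laws. The marginal likelihood of the partitions is

$$\frac1{(2)_n}\prod_i(A)_{N_i}\prod_G\frac{(a|G|)_{N_G}}{(A|G|)_{N_G}},$$

and only the last product depends on them. □

It helps to write this as a posterior for Poisson data. For $x\in(0,\infty)^s$ let

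$$g_s(x)=\frac{\Gamma(As)}{\Gamma(as)\Gamma(A)^s}\Big(\sum_l x_l\Big)^{-(A-a)s}\prod_l x_l^{A-1}.$$

Under the measure $g_s(x)\,dx$, the sum $\sigma=\sum_lx_l$ has the improper density $\sigma^{as-1}/\Gamma(as)$, and $x/\sigma$ is independently $\mathrm{Dir}(A,\dots,A)$.

Let $J$ be a subset of a block. Let $\nu_J$ be the measure on pairs $(\pi,\lambda)$, with $\pi$ a partition of $J$ and $\lambda\in(0,\infty)^J$, whose density is

$$\frac1{|J|!}\prod_{G\in\pi}(|G|-1)!\ g_{|G|}\big((\lambda_i)_{i\in G}\big).$$

Let $f_\lambda$ be the probability function of independent Poisson counts on $J$ with means $\lambda_i$. Put

$$Z_J(N)=\int f_\lambda(N)\,d\nu_J,\qquad d\Pi_J(\cdot\mid N)=f_\lambda(N)\,d\nu_J/Z_J(N).$$

By Proposition 3.1, the posterior law of $(\pi,\lambda)$ on a block $B$ is $\Pi_B$. By the product form, *conditionally on $J$ being a union of groups, the posterior law on $J$ is $\Pi_J$.*

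Write $\bar\lambda_G=\lambda_G/|G|$ and $\bar N_G=N_G/|G|$.

**Lemma 3.2.** *Let $i$ lie in a block of length $b$, and let $G$ be its group. Whatever the counts,*

*(a) the posterior law of $\lambda_i$ is at most $(2b)^C$ times the $\mathrm{Gamma}(a+N_i)$ law;*

*(b) the posterior probability that $|\sqrt{\lambda_i/\bar\lambda_G}-1|>1/b$ is at most $(2b)^Ce^{-b/2}$.*

*Proof.* The case $b=1$ is trivial, so let $b\ge2$. Let $1\le s<b$ and $x\in(0,\infty)^s$, and put $y=\lambda/(\lambda+\sum_lx_l)$. Direct calculation gives, with $\mathrm B$ the Beta function,

$$\frac{g_{s+1}(x,\lambda)}{g_s(x)g_1(\lambda)}=\frac{\mathrm B(a,as)}{\mathrm B(A,As)}\,\big(y(1-y)^s\big)^{A-a}.$$

Put $t=(s+1)y$, which is the ratio of $\lambda$ to the mean of the enlarged group. Put $y_0=1/(s+1)$ and $q=y_0(1-y_0)^s\ge1/(eb)$. Then

$$y(1-y)^s=q\,t\Big(1+\frac{1-t}s\Big)^s\le q\,te^{1-t}\le q\,e^{-(\sqrt t-1)^2}.$$

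Moreover $\mathrm B(a,as)\le3/a$, $q^{-a}\le eb$, and

$$\frac{q^A}{\mathrm B(A,As)}\le A\binom{A(s+1)}{A}y_0^A(1-y_0)^{As}\le A .$$

Hence

$$\frac{g_{s+1}(x,\lambda)}{g_s(x)g_1(\lambda)}\le(2b)^C\exp\big(-\tfrac12b^3(\sqrt t-1)^2\big). \tag{5}$$

Condition on the other $\lambda_l$ and on the partition of the other cells. The conditional law of $\lambda_i$ and its group is proportional to the $\mathrm{Gamma}(a+N_i)$ density times a weight. The weight is $1$ if $i$ is alone. It is $s$ times the ratio in (5) if $i$ joins a group of size $s$. The first option makes the normalizing constant at least $1$, and the sizes $s$ add up to less than $b$. Both claims follow from (5). □

Let $\mathbb P$ and $\mathbb E$ refer to the joint law of the data and a posterior draw. Put $z_i=\sqrt{\lambda_i}-\sqrt{\mu_i}$. Lemma 3.2(a) and (2) give

$$\mathbb P(|z_i|>1+t)\le(2b_i)^Ce^{-t^2/4}. \tag{6}$$

This bound does not depend on $n$ or $P_0$.

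## 4. Main results

**Theorem 4.1.** *For every $n\ge1$ and every $P_0$, a posterior draw $P$ under $\Pi^*$ satisfies*

$$|h_{\mathcal D}(P)-h_{\mathcal D}(P_0)|\le C_K\,W\,r_n(\mathcal D)\qquad\text{simultaneously for all }K\text{-regular }\mathcal D,$$

*where $W$ is a random variable that does not depend on $\mathcal D$, and $\mathbb EW\le C$. In particular, $R_n(\Pi^*,\mathcal D)\le C_Kr_n(\mathcal D)$.*

**Theorem 4.2.** *For every $n\ge1$ and every $K$-regular model, $R_n^*(\mathcal D)\ge c_Kr_n(\mathcal D)$. If $\mathcal D=\{D\}$ and $h_1>0$, the bound remains true when $P_0$ is restricted to $H(P_0,D)\le h_1$, with a constant that also depends on $D$ and $h_1$.*

**Theorem 4.3.** *For every $n\ge1$ and every $K$-regular model,*

$$c_K\,r_n^\circ(\mathcal D)\le\inf_\beta R_n(\mathrm{DP}(\beta),\mathcal D)\le C_K\,r_n^\circ(\mathcal D).$$

*The infimum is over all finite nonzero measures $\beta$ on $\mathbb N$, which may depend on $n$ and $\mathcal D$.*

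### 4.1. Proof of Theorem 4.1

We first reduce the problem to block averages. Let $\mathsf M$ replace each coordinate of a sequence by the mean over its block, and put $\omega_i=i^{-1/30}$.

**Lemma 4.4.** *Let $\mathcal D$ be $K$-regular. Then $\|e_i\|_{\mathcal D}\le4Ki^{-1/10}$ and $r_n(\mathcal D)\ge c_Kn^{-1/2}$. For every $x\in\ell^2$,*

$$\sup_{D\in\mathcal D}|\langle\sqrt d,x\rangle|\le r_n(\mathcal D)\big([\mathsf Mx]+C_K[\omega x]\big).$$

*The same inequality holds with $r_n^\circ$ and $[\cdot]^\circ$.*

*Proof.* Let $s=\sqrt d$. Regularity says that $|s_{i+1}-s_i|\le i^{-1/5}(Ks_i+v_i)$, with $v\ge0$ and $\sum_i v_i\le K$.

Take $m=\lceil i^{1/5}\rceil$. One of $s_i,\dots,s_{i+m-1}$ is at most $m^{-1/2}$, and the increments between them add up to at most $i^{-1/5}K(\sqrt m+1)$. So $s_i\le4Ki^{-1/10}$. It follows that $[s/\sqrt n]\le C_K$, which gives the lower bound on $r_n$.

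Next, $\langle s,x\rangle=\langle s,\mathsf Mx\rangle+\langle s-\mathsf Ms,x\rangle$. The first term is at most $r_n[\mathsf Mx]$ in absolute value. On a block $B$ we have $|s_i-(\mathsf Ms)_i|\le\sum_{l\in B}l^{-1/5}(Ks_l+v_l)$, and $bl^{-1/5}\le2\omega_i$ for $i,l\in B$. With $y=\mathsf M(\omega|x|)$ this gives

$$|\langle s-\mathsf Ms,x\rangle|\le2\langle Ks+v,y\rangle\le2K(r_n+n^{-1/2})[y].$$

Since $L_i$ is constant on blocks, $[y]\le[\omega x]$. The proof for $[\cdot]^\circ$ is identical. □

The next lemma gives an estimator of $\sqrt\lambda$ with small bias. It is used only in the analysis.

**Lemma 4.5.** *For every $\ell>0$ there is a function $\phi$ on $\{0,1,\dots\}$ such that*

$$|\phi(x)-\sqrt x|\le\frac1{\sqrt{1+x}}+\frac{\ell^x}{x!},\qquad \sup_{\lambda\ge0}\big|E\phi(\mathrm{Poi}(\lambda))-\sqrt\lambda\big|\le\frac1{2\sqrt\ell}.$$

*Proof.* For $u\le1$ let $\psi_u(x)=(1-u)^x$. For $u>1$ follow [14] and let $\psi_u(x)=(1-u)^x\Pr(M\ge x)$, where $M\sim\mathrm{Poi}(\ell/u)$. In the latter case $|\psi_u(x)|\le\ell^x/x!$.

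Let $Y\sim\mathrm{Poi}(\lambda)$. For $u\le1$ we have $E\psi_u(Y)=e^{-u\lambda}$. For $u>1$, Taylor's formula with $y=(u-1)\lambda$ gives

$$E\psi_u(Y)-e^{-u\lambda}=e^{-\lambda}\int_0^yE\Big[\frac{(-v)^M}{M!}\Big]e^{v-y}\,dv .$$

The inner expectation is $e^{-\ell/u}J_0(2\sqrt{v\ell/u})$, and the Bessel function $J_0$ is bounded by $1$. So the difference is at most $e^{-\ell/u}$ in absolute value. Define

$$\phi(x)=\frac1{2\sqrt\pi}\int_0^\infty(1-\psi_u(x))\,u^{-3/2}du .$$

The same integral with $e^{-u\lambda}$ in place of $\psi_u(x)$ equals $\sqrt\lambda$, and $\int_0^\infty e^{-\ell/u}u^{-3/2}du=\sqrt{\pi/\ell}$. This proves the bias bound. Integration by parts gives

$$\phi(x)=\frac{\Gamma(x+1)}{\Gamma(x+1/2)}-\frac1{2\sqrt\pi}\int_1^\infty\psi_u(x)u^{-3/2}du,$$

and the first bound follows from (3). □

Until the end of Proposition 4.7, $B$ is a block whose length $b$ exceeds a large absolute constant. Put

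$$\ell=\tfrac1{100}\log b,\qquad T=9b^{1/4},$$

and let $\phi$ be given by Lemma 4.5. Then $|\phi(x)-\sqrt x|\le2b^{1/100}$. By (2), $\phi$ of a Poisson variable is sub-Gaussian with scale $Cb^{1/100}$. Hoeffding's inequality therefore shows that, for any $J\subseteq B$ and independent $Y_i\sim\mathrm{Poi}(\lambda_i)$ with arbitrary means,

$$\Pr\Big(\Big|\sum_{i\in J}(\phi(Y_i)-\sqrt{\lambda_i})\Big|>\frac b{\sqrt\ell}\Big)\le\exp(-b^{0.97}). \tag{7}$$

To transfer (7) to the posterior, we show that the prior predicts the unlabelled counts well, provided that their means are not large.

**Lemma 4.6.** *Let $J\subseteq B$ be nonempty, with $\mu_i\le T$ on $J$. Let $\bar f_\mu$ be the average of $f_\mu$ over all permutations of $J$. Then*

$$Z_J(N)\ge\exp(-b^{0.8})\,\bar f_\mu(N)\quad\text{for every }N,\qquad \nu_J\big(\max_i\lambda_i\le T\big)\le ebT .$$

*Proof.* Put $\delta=b^{-1/2}$ and $J_k=\{i\in J:(k-1)\delta\le\mu_i<k\delta\}$, with $s_k=|J_k|$. Only indices $1\le k\le10b^{3/4}$ occur. Consider the box

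$$Q=\{\lambda:\ k\delta\le\lambda_i<(k+1)\delta\ \text{ for all }k\text{ and }i\in J_k\}.$$

On $Q$ we have $\mu_i\le\lambda_i\le\mu_i+2\delta$. Hence $f_\lambda\ge e^{-2b\delta}f_\mu$ at every count vector.

To bound $\nu_J(Q)$ from below, keep only the partition into the nonempty $J_k$. The constraints on $J_k$ hold if

$$\bar\lambda_{J_k}\in[(k+\tfrac14)\delta,(k+\tfrac34)\delta]\qquad\text{and}\qquad|s_ku_i-1|<\frac1{4(k+1)}\ \text{ for all }i\in J_k .$$

The first condition confines the sum to an interval of length at least $\delta/2$ inside $(0,2bT]$. There its density is at least $a/(2bT)$, because $as_k\le1$. Since $\mathrm{Var}(s_ku_i)\le1/A$, the second condition fails with probability at most $16b(k+1)^2/b^3\le1/2$. Each group thus contributes a factor of at least $s_k!\,b^{-C}$, and

$$\nu_J(Q)\ge b^{-Cb^{3/4}}\prod_ks_k!\Big/|J|! .$$

The images of $Q$ under the $|J|!$ permutations are equal or disjoint, and each occurs $\prod_ks_k!$ times. The measure $\nu_J$ is permutation invariant. Summing over the images gives

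$$Z_J(N)\ge\frac{\nu_J(Q)}{\prod_ks_k!}\,e^{-2b\delta}\,|J|!\,\bar f_\mu(N),$$

which proves the first claim.

For the second, $\max_i\lambda_i\le T$ forces $\lambda_G\le bT$. This condition has measure $(bT)^{a|G|}/\Gamma(1+a|G|)\le(ebT)^{a|G|}$. Multiply over the groups, use $a|J|\le1$, and average over $\pi$. □

**Proposition 4.7.** *Uniformly in $n$ and $P_0$,*

$$\mathbb P\Big(\Big|\sum_{i\in B}z_i\Big|>\frac{Cb}{\sqrt{\log b}}\Big)\le b^{-30}.$$

*Proof.* We compare both $\sum_B\sqrt{\lambda_i}$ and $\sum_B\sqrt{\mu_i}$ with $\sum_B\phi(N_i)$.

*Step 1: a good event.* Let $\tau=C_1\sqrt{\log b}$, with $C_1$ a large constant. Let $\Omega$ be the event that, for every group $G\subseteq B$ and every $i\in G$,

$$|\sqrt{N_i}-\sqrt{\mu_i}|\le\tau,\qquad|\sqrt{\lambda_i}-\sqrt{N_i}|\le\tau,\qquad\big|\sqrt{\lambda_i}-\sqrt{\bar\lambda_G}\big|\le\sqrt{\bar\lambda_G}/b .$$

By (2) and Lemma 3.2, $\mathbb P(\Omega^c)\le b^{-31}$. On $\Omega$, the triangle inequality in $\ell^2(G)$ also gives $|\sqrt{\bar\lambda_G}-\sqrt{\bar N_G}|\le\tau$.

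*Step 2: separating low and high groups.* By averaging over $t$, there is a nonrandom $t\in[b^{1/8},2b^{1/8}]$ such that at most $10\tau b^{7/8}$ cells of $B$ have $|\sqrt{\mu_i}-t|\le5\tau$. Call a group *low* if $\bar N_G\le t^2$, and *high* otherwise. Let $\hat J$ be the union of the low groups.

On $\Omega$, a cell in a low group has $\sqrt{\lambda_i}\le t+2\tau$, and a cell in a high group has $\sqrt{\lambda_i}\ge t-2\tau$. Therefore $\lambda_i\le T$ on $\hat J$, and $\hat J$ belongs to the nonrandom family

$$\mathcal J=\Big\{J:\ \{i\in B:\sqrt{\mu_i}<t-5\tau\}\subseteq J\subseteq\{i\in B:\sqrt{\mu_i}\le t+5\tau\}\Big\}.$$

By the choice of $t$, $|\mathcal J|\le\exp(b^{0.9})$. Every $J\in\mathcal J$ has $\mu_i\le T$ on $J$.

*Step 3: the low groups.* Fix a nonempty $J\in\mathcal J$ and let

$$E_J=\Big\{\max_{i\in J}\lambda_i\le T,\ \ \Big|\sum_{i\in J}(\phi(N_i)-\sqrt{\lambda_i})\Big|>\frac b{\sqrt\ell}\Big\}.$$

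The event $\hat J=J$ implies that $J$ is a union of groups. So the posterior probability of $\{\hat J=J\}\cap E_J$ is at most $\Pi_J(E_J\mid N)$, which is a symmetric function of the counts in $J$. By (4), the law of these counts is at most $bf_\mu$. Using the symmetry, then Lemma 4.6, and then (7), we get

$$\begin{aligned}\mathbb P(\hat J=J,\ E_J)&\le b\sum_N\bar f_\mu(N)\,\Pi_J(E_J\mid N)\\&\le b\,e^{b^{0.8}}\int\sum_Nf_\lambda(N)\,1_{E_J}\,d\nu_J\ \le\ eb^2T\exp(b^{0.8}-b^{0.97}).\end{aligned}$$

Sum over $\mathcal J$. On $\Omega$, outside an event of probability at most $b^{-31}$,

$$\Big|\sum_{i\in\hat J}(\phi(N_i)-\sqrt{\lambda_i})\Big|\le b/\sqrt\ell . \tag{8}$$

*Step 4: the high groups.* Let $G$ be high. Put $x_i=\sqrt{\lambda_i}-\sqrt{N_i}$, $\rho=\sqrt{\bar\lambda_G}+\sqrt{\bar N_G}\ge t$, and $Y_G=\sqrt{\lambda_G}-\sqrt{N_G}$. Then

$$\sum_{i\in G}x_i\,\frac{\sqrt{\lambda_i}+\sqrt{N_i}}\rho=\frac{\lambda_G-N_G}\rho=\sqrt{|G|}\,Y_G .$$

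On $\Omega$, each fraction on the left differs from $1$ by at most $2/b+2\tau/t$. Hence

$$\Big|\sum_{i\in G}x_i-\sqrt{|G|}\,Y_G\Big|\le4|G|\tau^2/t .$$

Now condition only on the counts and the partition. The $Y_G$ are then independent. By (2), they are sub-Gaussian with an absolute scale. By (3), their means are at most $N_G^{-1/2}\le1/(t\sqrt{|G|})$ in absolute value. Since $\sum_G|G|\le b$,

$$\Big|\sum_{G\text{ high}}\sqrt{|G|}\,Y_G\Big|\le b/t+b^{3/4}$$

except with probability $2e^{-c\sqrt b}$.

Finally, on $\Omega$ a cell in a high group has $\sqrt{N_i}\ge t-3\tau$, so $|\phi(N_i)-\sqrt{N_i}|\le C/t$. Together these bounds give

$$\Big|\sum_{i\in B\setminus\hat J}(\phi(N_i)-\sqrt{\lambda_i})\Big|\le Cb^{7/8}\log b . \tag{9}$$

*Step 5: the truth.* Remove from $B$ a cell $i^*$ with the largest $\mu_i$. By (4) and (7), the sum of $\phi(N_i)-\sqrt{\mu_i}$ over the remaining cells is at most $b/\sqrt\ell$ in absolute value, except with probability $C\sqrt b\exp(-b^{0.97})$. On $\Omega$, the term for $i^*$ is at most $\tau+2b^{1/100}$ in absolute value. Combining this with (8) and (9) proves the proposition. □

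*End of the proof of Theorem 4.1.* Put $x=z/\sqrt n=\sqrt{\lambda/n}-\sqrt{p_0}$. Since $\|\sqrt p-\sqrt{\lambda/n}\|_2=|1-\sqrt{\Lambda/n}|$, Lemma 4.4 gives the inequality of the theorem with

$$W=[\mathsf Mx]+[\omega x]+|\sqrt\Lambda-\sqrt n| .$$

The last term has bounded mean by (2). The $\ell^2$ norms of $\mathsf Mx$ and $\omega x$ are at most $1+\sqrt{\Lambda/n}$, which also has bounded mean.

By (6) and a union bound, $\mathbb E\sup_i|z_i|/\sqrt{L_i}\le C$. Since $L_i\omega_i$ is bounded, $\mathbb E[\omega x]\le C$.

By (6) again, $\mathbb E(\mathsf Mz)_i^2\le CL_i$. On blocks longer than a constant, $\log b_i$ and $L_i$ are comparable. Proposition 4.7 and the Cauchy–Schwarz inequality then give

$$\mathbb E\sup_i\sqrt{L_i}\,|(\mathsf Mz)_i|\le C+C\sum_iL_i\,b_i^{-15}\le C,$$

where the finitely many short blocks are absorbed in the first constant. Hence $\mathbb EW\le C$. □

### 4.2. Proof of Theorem 4.2

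The first lemma shows that a regular model cannot follow independent noise.

**Lemma 4.8.** *Given $K$, $C_0$ and $\eta>0$, there is an $i_0$ with the following property. Let $(\xi_i)$ be independent centred variables, supported on a finite subset of $[i_0,\infty)$, with $\sum_iE\xi_i^2\le1$ and $E\xi_i^{32}\le C_0(L_i/n)^{16}$. Then for every $n$ and every $K$-regular model,*

$$E\sup_{D\in\mathcal D}|\langle\sqrt d,\xi\rangle|\le\eta\,r_n(\mathcal D).$$

*Proof.* We have $E\|\omega\xi\|_2^2\le\omega_{i_0}^2$ and $E\|\mathsf M\xi\|_2^2\le1/b_{i_0}$. Bounding suprema by sums,

$$E\sup_i\big(\sqrt{nL_i}\,\omega_i|\xi_i|\big)^{32}\le C_0\sum_{i\ge i_0}L_i^{32}i^{-16/15},$$

$$E\sup_i\big(\sqrt{nL_i}\,|(\mathsf M\xi)_i|\big)^{32}\le CC_0\sum_{i\ge i_0/2}L_i^{32}b_i^{-16}.$$

The second bound uses the Marcinkiewicz–Zygmund inequality. All four bounds tend to $0$ as $i_0\to\infty$, uniformly in $n$. Apply Lemma 4.4. □

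The second lemma is a version of the construction of Wu and Yang [18].

**Lemma 4.9.** *For every integer $k\ge1$ there are random variables $U^0,U^1$ in $[0,30k^2]$, with mean $1$ and the same moments up to order $k$, such that $E\sqrt{U^1}-E\sqrt{U^0}\ge1/4$.*

*Proof.* Suppose that a polynomial $q$ of degree at most $k$ satisfies $|q(x)-x^{-1/2}|<1/8$ on $[1,30k^2]$. Markov's inequality for polynomials gives $|q'|\le\frac98\cdot\frac{2k^2}{30k^2-1}<\frac1{12}$ there. This contradicts $q(1)-q(4)>1/4$.

By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\sigma_0,\sigma_1$ on this interval, with the same moments up to order $k$, such that $\int x^{-1/2}d(\sigma_1-\sigma_0)\ge1/4$. Give $U^j$ the law $x^{-1}\sigma_j(dx)$, with the missing mass placed at $0$. □

*Step 1: the parametric bound.* Take $D\in\mathcal D$. By Lemma 4.4, there is an $m$ with $\|e_m\|_{\mathcal D}\le1/2$. Along the great circle arc from $\sqrt d$ to $e_m$, the lack of fit goes from $0$ to at least $1$.

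Cut the arc into $M=\lceil10\sqrt n\rceil$ equal pieces. The ends of some piece differ in $h_{\mathcal D}$ by at least $1/M$, and their Hellinger discrimination is at most $1/(40n)$. The laws of the two samples are then within $40^{-1/2}$ in total variation. Le Cam's two-point bound gives

$$R_n^*(\mathcal D)\ge c\,n^{-1/2}. \tag{10}$$

*Step 2: two priors.* Put $r=r_n(\mathcal D)$, $\varepsilon=10^{-6}$ and $\eta=10^{-7}$. Take $i_0$ from Lemma 4.8 with $C_0=1$. By (10), we may assume that $r\ge4\sqrt{i_0/n}$.

Choose a finitely supported $x\ge0$ with $[x]\le1$ and $\|x\|_{\mathcal D}\ge3r/4$, and delete its coordinates below $i_0$. The result, still called $x$, has $\|x\|_{\mathcal D}\ge r/2$. Choose $m$ beyond its support with $\|e_m\|_{\mathcal D}\le\eta r$.

Under prior $j\in\{0,1\}$, let the $U_i$ be independent, with $U_i$ distributed as $U^j$ in Lemma 4.9 for $k=L_i$. Put

$$w_i=\varepsilon x_i^2U_i,\qquad S=\sum_iw_i,\qquad P_0=\frac{w+e_m}{1+S}.$$

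*Step 3: the lack of fit differs.* Let $v_j=E_j\sqrt w$. Coordinatewise, $v_0\le\sqrt\varepsilon x$ and $v_1-v_0\ge\sqrt\varepsilon x/4$. Hence

$$\|v_0\|_{\mathcal D}\le0.8\,\|v_1\|_{\mathcal D},\qquad\|v_1\|_{\mathcal D}\ge\sqrt\varepsilon\,r/8 .$$

Lemma 4.8 applies to $\xi=\sqrt w-v_j$, because $w_i\le L_i/n$ and $ES\le\varepsilon$. So under either prior, with probability at least $0.9$, we have $S\le0.02$ and $\big|\|\sqrt w\|_{\mathcal D}-\|v_j\|_{\mathcal D}\big|\le20\eta r$. On these events,

$$\|\sqrt{p_0}\|_{\mathcal D}\le0.8\|v_1\|_{\mathcal D}+21\eta r\quad(j=0),\qquad\|\sqrt{p_0}\|_{\mathcal D}\ge0.99\|v_1\|_{\mathcal D}-20\eta r\quad(j=1).$$

The two bounds are at least $10^{-5}r$ apart.

*Step 4: the data do not differ.* Observe independent Poisson counts with means $100n(w+e_m)$. With probability at least $0.99$ their total is at least $n$. In that case, a random ordering of the points supplies $n$ i.i.d. draws from $P_0$.

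The mean $\theta$ in a cell $i\ne m$ is at most $\theta_i=3000\varepsilon L_i$. Its moments up to order $L_i$ agree under the two priors. Expanding $e^{-\theta}\theta^k/k!$ in powers of $\theta$, we see that the two laws of this count differ in $\ell^1$ by at most

$$\sum_{q>L_i}\frac{(2\theta_i)^q}{q!}\le\sum_{q>L_i}(6000e\varepsilon)^q\le50^{-L_i}.$$

The sum over $i$ is at most $1/48$. The two marginal laws of $(X_1,\dots,X_n)$ are therefore within $0.1$ in total variation.

Any test between the priors has error probabilities adding up to at least $0.9$. Threshold an estimator at the middle of the gap found in Step 3. Under one of the priors, it errs by at least half the gap with probability at least $0.35$. Hence $R_n^*(\mathcal D)\ge cr$.

*Step 5: a neighbourhood of one law.* Let $\mathcal D=\{D\}$, and assume $h_1\le1$ without loss of generality. In Step 1, stop the arc when the lack of fit first reaches $h_1$. This gives (10) with $ch_1$ in place of $c$.

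Put $\gamma=h_1/4$ and enlarge $i_0$ so that $D([i_0,\infty))\le\gamma$. Let $\tilde D$ be $D$ conditioned on $[1,i_0)$. Replace each $P_0$ of Step 2 by $\tilde P_0=(1-\gamma)\tilde D+\gamma P_0$. Then $H(\tilde P_0,D)\le h_1$. The two components have disjoint supports, so $H(\tilde P_0,D)$ equals a constant plus $\sqrt\gamma\,H(P_0,D)$. A sample from $\tilde P_0$ can be simulated from a sample from $P_0$. Steps 3 and 4 now give the result. □

### 4.3. Proof of Theorem 4.3

Under $\mathrm{DP}(\beta)$, a posterior draw is $\lambda/\Lambda$, with independent $\lambda_i\sim\mathrm{Gamma}(\beta_i+N_i)$. It is independent of $\Lambda=\sum_i\lambda_i\sim\mathrm{Gamma}(n+\beta(\mathbb N))$.

*Upper bound.* Take $\beta=\alpha$. By (2), $\mathbb P(|z_i|>1+t)\le4e^{-t^2/4}$. For independent Poisson counts, the $z_i$ are independent and satisfy the same bound. A sum of at most $b$ of the $|z_i|$ then exceeds $Cb$ with probability at most $e^{-b}$.

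Remove the most probable cell of a block and use (4), as in Step 5 of Proposition 4.7. This gives $\mathbb P(|\sum_Bz_i|>Cb)\le Cb^{-30}$. The end of the proof of Theorem 4.1 now applies with $[\cdot]^\circ$ and $r_n^\circ$.

*Lower bound.* Put $\rho=r_n^\circ(\mathcal D)$ and keep $\varepsilon=10^{-6}$, $\eta=10^{-7}$. Take $i_0$ from Lemma 4.8 with a large absolute $C_0$. By (10), we may assume that $\rho\ge4\sqrt{i_0/n}$. As before, choose $x\ge0$ supported in $[i_0,m)$ with

$$[x]^\circ\le1,\qquad\|x\|_{\mathcal D}\ge\rho/2,\qquad\|e_m\|_{\mathcal D}\le\eta\rho .$$

Consider the two true distributions $p^{(0)}=e_m$ and $p^{(1)}=\varepsilon x^2+(1-\varepsilon\|x\|_2^2)e_m$. They satisfy

$$\|\sqrt{p^{(1)}}\|_{\mathcal D}-\|\sqrt{p^{(0)}}\|_{\mathcal D}\ge(\sqrt\varepsilon/2-\eta)\rho\ge4\cdot10^{-4}\rho . \tag{11}$$

Let $a_j$ be the expectation under $p^{(j)}$ of the posterior mean of $\|\sqrt p\|_{\mathcal D}$. By independence, $a_j=\mathbb E_j\|\sqrt\lambda\|_{\mathcal D}/E\sqrt\Lambda$. The denominator does not depend on $j$, and it is at least $\sqrt{n/2}$ by (3).

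Write $\lambda_i=\gamma_i+\gamma_i'$, with independent $\gamma_i\sim\mathrm{Gamma}(\beta_i)$ and $\gamma_i'\sim\mathrm{Gamma}(N_i)$, and put $y=\sqrt{\gamma'/n}$. Since

$$\|\sqrt\gamma\|_{\mathcal D}\le\|\sqrt\lambda\|_{\mathcal D}\le\|\sqrt\gamma\|_{\mathcal D}+\sqrt n\,\|y\|_{\mathcal D},$$

we obtain $a_1-a_0\le\sqrt2\,\mathbb E_1\|y\|_{\mathcal D}$. The parameter $\beta$ has disappeared from this bound.

Cell $m$ contributes at most $\eta\rho$ to $\mathbb E_1\|y\|_{\mathcal D}$. For the other cells, replace the sample size by a $\mathrm{Poi}(2n)$ variable, which is at least $n$ with probability at least $1/2$. By monotonicity, this costs a factor of at most $2$.

The counts are now independent, with means $2n\varepsilon x_i^2\le1$. Since $\sqrt{N_i}\le N_i$ and $\sqrt nx_i\le1$,

$$Ey_i\le EN_i/\sqrt n\le2\varepsilon x_i .$$

Lemma 4.8 applies to $y-Ey$ on these cells, so their contribution is at most $(2\varepsilon+\eta)\rho$. Altogether,

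$$a_1-a_0\le\sqrt2\,(4\varepsilon+3\eta)\rho\le10^{-5}\rho .$$

Comparison with (11) shows that the posterior mean of $h_{\mathcal D}$ has bias at least $c\rho$ at one of the two distributions. □

## 5. Implementation and examples

### 5.1. Implementation

Only the partitions in Proposition 3.1 require Markov chain simulation, and the blocks can be treated separately. A Gibbs step removes a cell $i$ from its group. It then adds $i$ to a group $G$ with weight $\kappa(G\cup\{i\})/\kappa(G)$, or leaves it alone with weight $\kappa(\{i\})$. In a block without observations, the partition keeps its prior law. If $2^j$ exceeds every observation, the cells $i\ge2^j$ have expected posterior mass $2^{1-j}/(n+2)$, which controls truncation. We make no claim about the mixing time of the chain.

One posterior sample serves for all models. It also decides between the hypotheses $h_{\mathcal D}\le h_1$ and $h_{\mathcal D}>h_1$ considered in [13]. If $\mathcal D$ is $K$-regular and $|h_{\mathcal D}(P_0)-h_1|\ge Mr_n(\mathcal D)$, the expected posterior probability of the wrong hypothesis is at most $C_K/M$.

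### 5.2. Rates for classical models

The table gives the rates up to constants, for $n,T\ge2$. A Zipf law has $d_i\propto i^{-\sigma}$, and the constants in those rows depend on $\sigma_0$.

| Model | Minimax rate, attained by $\Pi^*$ | Best Dirichlet process |
|---|---|---|
| Poisson, mean at most $T$ | $1\wedge T^{1/4}/\sqrt{n\log T}$ | $1\wedge T^{1/4}/\sqrt n$ |
| Geometric, mean at most $T$ | $1\wedge\sqrt{T/(n\log T)}$ | $1\wedge\sqrt{T/n}$ |
| All Poisson mixtures over $[0,T]$ | $1\wedge\sqrt{T/(n\log T)}$ | $1\wedge\sqrt{T/n}$ |
| All nonincreasing laws on $[1,T]$ | $1\wedge\sqrt{T/(n\log T)}$ | $1\wedge\sqrt{T/n}$ |
| Zipf, $\sigma\ge\sigma_0$, with $1<\sigma_0<2$ | $(n\log n)^{-(\sigma_0-1)/2}$ | $n^{-(\sigma_0-1)/2}$ |
| Zipf, $\sigma\ge2$ | $\sqrt{(\log n)/n}$ | $(\log n)/\sqrt n$ |

For the upper bounds, use $r_n\le1$ and the inequality

$$r_n(\{D\})\le\sum_{i\in S}\sqrt{\frac{d_i}{nL_i}}+\sqrt{D(S^c)} .$$

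Take $S=\mathbb N$ in the first four rows, $S=[1,\lceil n\log n\rceil]$ in the fifth, and $S=[1,n]$ in the sixth.

For the lower bounds, take $x_i=(nL_i)^{-1/2}\wedge|S|^{-1/2}$ on a set $S$ and $x_i=0$ elsewhere. In the first row, $S$ consists of the $\lceil\sqrt T\rceil$ cells nearest to $T$. In the next three, $S=[1,T]$, and each model contains a law with $d_i\asymp1/T$ there. In the Zipf rows, use the same sets as for the upper bounds. The last column is obtained in the same way, with $L_i=1$ and with $S=[1,n]$ in both Zipf rows.

When the Poisson mean is unrestricted, $r_n\asymp1$, so no estimator is uniformly consistent. The posterior still behaves well at each fixed $P_0$. By (6) and Scheffé's lemma, $H(P,P_0)\to0$ in probability. The affinity of $P_0$ with $\mathrm{Poi}(\theta)$ tends to $0$ as $\theta\to\infty$. So, with probability tending to one, the infima defining $h_{\mathcal D}(P)$ and $h_{\mathcal D}(P_0)$ can be restricted to a fixed interval $[0,T]$. Theorem 4.1 then gives an error of order $n^{-1/2}$ in probability.

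## 6. Conclusion and extension

For a regular model, formula (1) gives the accuracy with which the Hellinger lack of fit can be evaluated. The pooled Dirichlet process reaches it without knowing the model or the sample size. On $T$ cells, its posterior evaluates the fit of every regular model correctly when $T/\log T\ll n\ll T$, although $P_0$ itself cannot be learned from so few observations.

This also shows that some restriction on the models is necessary. For each single law $D$ on $\{1,\dots,T\}$, relabelling gives a minimax risk of at most $C\sqrt{T/(n\log T)}$. If one prior attained this bound for every $D$, the choice $D=P_0$ would show that it learns $P_0$ from $o(T)$ observations, which is impossible.

Our risks are worst cases over all true distributions, or over a fixed neighbourhood of a single law in Theorem 4.2. We have not treated neighbourhoods of the model that shrink with $n$. Faster rates can be expected there, as in tolerant testing for total variation [3]. Nor do we claim frequentist coverage for credible intervals that are not widened by a multiple of $r_n(\mathcal D)$. Both questions remain open for the pooled prior, as does the corresponding theory for the Kullback–Leibler lack of fit.

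## References

[1] J. Acharya, H. Das, A. Orlitsky and A. T. Suresh, A unified maximum likelihood approach for estimating symmetric properties of discrete distributions, *Proc. ICML* (2017).

[2] F. Camaglia, I. Nemenman, T. Mora and A. M. Walczak, Bayesian estimation of the Kullback–Leibler divergence for categorical systems using mixtures of Dirichlet priors, arXiv:2307.04201.

[3] C. L. Canonne, A. Jain, G. Kamath and J. Li, The price of tolerance in distribution testing, *Proc. COLT* (2022).

[4] C. Carota, G. Parmigiani and N. G. Polson, Diagnostic measures for model criticism, *J. Amer. Statist. Assoc.* 91 (1996).

[5] T. S. Ferguson, A Bayesian analysis of some nonparametric problems, *Ann. Statist.* 1 (1973).

[6] Y. Han, J. Jiao and T. Weissman, Minimax rate-optimal estimation of divergences between discrete distributions, arXiv:1605.09124.

[7] J. A. Hartigan, Partition models, *Comm. Statist. Theory Methods* 19 (1990).

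[8] J. Jiao, Y. Han and T. Weissman, Minimax estimation of the $L_1$ distance, *IEEE Trans. Inform. Theory* 64 (2018).

[9] J. Jiao, K. Venkat, Y. Han and T. Weissman, Minimax estimation of functionals of discrete distributions, *IEEE Trans. Inform. Theory* 61 (2015).

[10] J. Jiao, K. Venkat, Y. Han and T. Weissman, Maximum likelihood estimation of functionals of discrete distributions, *IEEE Trans. Inform. Theory* 63 (2017).

[11] Y. Ma and P. Yang, Nonparametric inference on unlabeled histograms, arXiv:2511.05077.

[12] I. Nemenman, F. Shafee and W. Bialek, Entropy and inference, revisited, *Adv. Neural Inf. Process. Syst.* 14 (2002).

[13] P. Ngom and R. Emilion, Evaluating fit of Dirichlet process using Hellinger discrimination, preprint.

[14] A. Orlitsky, A. T. Suresh and Y. Wu, Optimal prediction of the number of unseen species, *Proc. Natl. Acad. Sci. USA* 113 (2016).

[15] L. Schwartz, On Bayes procedures, *Z. Wahrsch. Verw. Gebiete* 4 (1965).

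[16] G. Valiant and P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, *Proc. STOC* (2011).

[17] K. Viele, Nonparametric estimation of Kullback–Leibler information illustrated by evaluating goodness of fit, *Bayesian Anal.* 2 (2007), 239–280.

[18] Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inform. Theory* 62 (2016).
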